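# Zebra: A Sharp One-Quarter Threshold for Collaborative Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based test-time adaptation refines a zero-shot classifier with prototypes built from unlabeled test data. The analysis of Latte (Bao et al., 2025) shows that, in the limit, such a memory is no worse than the zero-shot classifier when two balanced classes are uniform on equal balls. We replace the ball by an arbitrary unknown distribution with finite variance, which may differ from client to client, and find a sharp threshold. If the zero-shot error $\epsilon_{\rm pre}$, averaged over clients, is below $1/4$, every client can reach its own Bayes error without labels. At $1/4$, no algorithm can guarantee any improvement, even on linearly separable classes. The positive result is attained by *Zebra*, a memory that reverses pseudo-labels on alternate bands of confidence. Its prototype is training-free and takes two rounds of communication. In high dimension it is minimax optimal, including the constant: for estimating the difference of class means, an unlabeled sample is worth $(1-4\epsilon_{\rm pre})^2$ labeled samples in the worst case. We also give finite-sample bounds for general classifier families and for approximately correct models.

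## 1. Introduction

Vision-language models such as CLIP [1] provide a linear classifier on image embeddings without any task labels. Under domain shift, this classifier can be far from the best one the embeddings allow. Memory-based test-time adaptation (TTA) tries to close the gap by storing confidently classified test embeddings and comparing new images with them [2, 3].

Bao et al. [4] brought this approach to federated learning with Latte, and compared the adapted classifier directly with the zero-shot one. They write the embedding as $f=y\mu+z$, with a balanced label $y=\pm1$ and a nuisance $z$ that is uniform on a ball. They show that any zero-shot error $\epsilon_{\rm pre}<1/2$ leads to a limiting error of at most $\epsilon_{\rm pre}$. Their analysis credits only identically distributed peers with a benefit.

Three questions remain. Does a guarantee survive when the shape of the nuisance is unknown? Can adaptation reach the Bayes error? Can clients with different distributions help each other? Selecting by confidence is not enough: on ellipses it can turn a perfect classifier into a coin flip (Subsection 3.1).

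We answer these questions with Zebra, which uses ZEro-shot Bands with Reversed Annotations. Our contributions are:

- **A sharp threshold.** For arbitrary nuisance, the Bayes error is attainable without labels whenever $\epsilon_{\rm pre}<1/4$. At $1/4$, no improvement can be guaranteed (Theorem 4.1).
- **The exact value of unlabeled data.** A polynomial-time prototype estimates $\mu$ with squared error about $d/((1-4\epsilon_{\rm pre})^2N)$, and we prove a matching lower bound (Theorems 4.2 and 4.3).
- **Collaboration across domains.** Clients share $\mu$ but may have unrelated nuisance distributions, and only their average zero-shot error must be below $1/4$. Each can then estimate labeled risks on its own distribution and minimize them (Theorem 4.4).

## 2. Related Works

**Theory of TTA and self-training.** Apart from [4], the closest result is by Frei et al. [5]. In the same model, they prove that self-training reaches the Bayes error from a classifier whose error is below a small constant. Their nuisance is rotationally symmetric, unimodal and sub-exponential, with upper and lower density bounds. Chen et al. [6] assume Gaussian spurious features. Wei et al. [7] handle nonlinear multi-class problems under expansion and separation assumptions. We assume no symmetry, density, connectivity or separation, and our Bayes classifier can be nonlinear. We use instead that the classes are translates of each other.

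**Location mixtures.** Classical results for an unknown component distribution assume symmetry and unequal weights [8, 9]. Bordes et al. [8] point out that identifiability fails for equal weights, which is our case. We determine how accurate a classifier must be to restore it. Gassiat et al. [10] allow unknown noise with independent blocks, and Kalavasis et al. [11] give Fourier algorithms for a known component distribution. We borrow two older ideas. Blind deblurring reads a blur length from spectral zeros [12], and our period test is a relative of that method. Our signed memory is a series inversion as in [8], with left and right inversions combined as in uniform deconvolution [13].

**Learning without clean labels.** In general, one unlabeled sample does not allow unbiased risk estimation [14]. Balasubramanian et al. [15] estimate risks by assuming Gaussian scores. Signed loss corrections are standard for class-conditional label noise [16], but zero-shot mistakes are a deterministic function of the input. The relative value of labeled and unlabeled samples goes back to Castelli and Cover [17].

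## 3. Method

There are $n$ clients, each with an independent i.i.d. stream of unlabeled embeddings in $\mathbb R^d$. Each client splits its stream into parts of sizes $m/n$, $M/n$ and $N$, one for each step:

1. Calibrate a weight function from $m$ scalar logits in total. (Subsection 3.2)
2. Build a shared prototype from $M$ embeddings in total. (Subsection 3.3)
3. Adapt locally with a signed memory of $N$ embeddings. (Subsection 3.4)

The inputs are a lower bound $\gamma\in(0,1]$ on $1-4\epsilon_{\rm pre}$, a slack $\tau\in(0,1/2]$, and a misspecification tolerance $\beta\ge0$ defined in Section 4.

### 3.1. Preliminaries

Write $f=y\mu+z$. The zero-shot logit is
$$u=w^\top f+b=ya+e,\qquad a=w^\top\mu>0,\qquad e=w^\top z+b,$$
and the prediction is $\operatorname{sgn}(u)$, with $\operatorname{sgn}(0)=-1$. Suppose for now that $y$ is uniform and independent of $z$. A memory that gives each sample the weight $\psi(u)$ has mean
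$$\mathbb E[\psi(u)f]=\mathbb E\Big[\tfrac{\psi(e+a)-\psi(e-a)}2\Big]\mu+\mathbb E\Big[\tfrac{\psi(e+a)+\psi(e-a)}2\,z\Big].\tag{1}$$

**Confidence can mislead.** The last term is a selection bias. Let $z$ be uniform on $\{z_1^2+z_2^2/L^2\le1\}$, with $\mu=(2,0)$, $w=(1,1/L)$ and $b=0$. Then $|e|\le\sqrt2<a$, so $\epsilon_{\rm pre}=0$. The lowest-entropy samples converge to $\pm(2+1/\sqrt2,\,L/\sqrt2)$. The nearest-neighbor rule on these points, which is the rule analyzed in [4], has error tending to $1/2$ as $L\to\infty$.

**Removing the bias.** Take $z$ to be a point mass in (1). For $d\ge2$, this shows that the mean is parallel to $\mu$ for every nuisance if and only if $\psi(s+2a)=-\psi(s)$ for all $s$. So we use the square wave
$$\mathrm{sq}_p(s)=1\ \text{ on }(0,2p],\qquad \mathrm{sq}_p(s+2p)=-\mathrm{sq}_p(s).$$
It keeps the pseudo-label on the first band of confidence, reverses it on the second, and so on. For $p=a$, the coefficient of $\mu$ in (1) is at least
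$$2\Pr(-a<e\le a)-1=1-4\epsilon_{\rm pre}.$$

Two difficulties remain. The value of $a$ is unknown, and the nuisance can create false periods. Also, $e$ may have atoms near the jumps of the wave, so even a tiny error in $p$ can cause a large bias.

### 3.2. Calibrate the Bands

The clients send their logits $u_1,\dots,u_m$, where $m\ge3$. Let $\hat{\mathbb E}$ denote the average over them. Put $\eta=\beta+C_0\sqrt{\log m/m}$, with the absolute constant $C_0$ of Lemma A.1. The server takes the **largest** $p\ge\max_k|u_k|/m^2$ such that
$$T(p):=\sup_t\big|\hat{\mathbb E}\,\mathrm{sq}_p(u-t)\big|\le\eta.\tag{2}$$
It then smooths the jumps. Let $\psi_0=\mathrm{sq}_p$, and for $0<\lambda\le p$ let
$$\psi_\lambda(s)=\frac1{2\lambda}\int_{-\lambda}^{\lambda}\mathrm{sq}_p(s-t)\,dt=\mathrm{sq}_p(s)\min\Big\{1,\frac{\operatorname{dist}(s,2p\mathbb Z)}{\lambda}\Big\}.$$
The server takes the **largest** $\lambda\in[0,p]$ such that
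$$\hat\theta(\lambda):=\hat{\mathbb E}[\psi_\lambda(u)\,u]/p\ \ge\ (1-\tau)\gamma.\tag{3}$$
Both searches take time polynomial in $m$ (Appendix A.1). If either maximum does not exist, the output is $\hat\mu=0$ and $p=1$.

### 3.3. Communication among Clients

The server broadcasts $(p,\lambda)$. Each client keeps one running sum of $\psi_\lambda(u)f$ over the second part of its stream, and uploads it. The server returns the prototype
$$\hat\mu=\frac1{M\hat\theta(\lambda)}\sum\psi_\lambda(u)f,\tag{4}$$
where the sum runs over all $M$ embeddings.

### 3.4. Adaptation with a Signed Memory

Clients with different nuisances need different classifiers. For each remaining embedding $f$, a client forms the copies $f-2j\hat\mu$, $j\in\mathbb Z$, with soft labels $\ell_j(u/p)$, where
$$\ell_j(s)=(-1)^j\big(\operatorname{clip}(s-2j)+\sigma_j\big).$$
Here clip truncates to $[-1,1]$, and $\sigma_j\in\{-1,0,1\}$ is the sign of $j$. Only $O(1+|s|)$ labels are nonzero. The copy $j=0$ carries an ordinary soft pseudo-label, and the others cancel its bias.

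Given a family $\mathcal H$ of functions $\mathbb R^d\to[-1,1]$, the client chooses $\hat h\in\mathcal H$ to maximize, up to $1/N$, the average of $\Psi_h(u/p,f)$ over its $N$ samples, where
$$\Psi_h(s,f)=\sum_j\ell_j(s)\,h(f-2j\hat\mu).\tag{5}$$
As with labeled data, the cost of this optimization depends on $\mathcal H$. We do not claim that it is polynomial.

## 4. Theoretical Analysis

Complete proofs are in Appendix A. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Setting and assumptions.** Client $i$ has a distribution $\mathcal D_i$ of $(f,y)$ with finite second moments. Quantities without a client index refer to the pooled distribution $\frac1n\sum_i\mathcal D_i$. In particular, $\epsilon_{\rm pre}$ is the average zero-shot error. We assume there is a common $\mu$, with $a=w^\top\mu>0$, such that $z=f-y\mu$ satisfies
$$\mathbb E_i\big[(\mathbb E_i[y\mid z])^2\big]\le\beta^2\quad\text{for all }i.$$
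The **exact model** is $\beta=0$: on each client, $y$ is uniform and independent of $z$. It contains the single-domain models of [4, 5]. A positive $\beta$ allows class imbalance and class-dependent nuisance. The nuisance need not be centered.

Let $S=\mu\mu^\top+\mathbb E[zz^\top]$ and $\|v\|_*=\|S^{-1/2}v\|_2$. If $S$ is singular, we work in its range. Put $\kappa^2=1+\mathbb E[e^2]/a^2$, and define $\kappa_i$ likewise. The error of $h$ on client $i$ is $\epsilon_i(h)=\frac12(1-\mathbb E_i[yh(f)])$. For $\pm1$-valued $h$ this is the usual error rate, and otherwise it is the error of the randomized classifier with mean $h$.

**Theorem 4.1 (Asymptotic generalization).** *Consider the exact model.*

*(a) There is a choice of inputs and of $\mathcal H$, depending only on $N$ and $d$, with the following property. Whenever $\epsilon_{\rm pre}<1/4$, Zebra with $m=M=nN$ satisfies, for every client $i$,*
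$$\mathbb E\,\epsilon_i(\operatorname{sgn}\hat h)\ \longrightarrow\ \text{Bayes error of }\mathcal D_i\qquad(N\to\infty).$$

*(b) There are two instances in $\mathbb R^2$ with nuisance uniform on a rectangle, Bayes error $0$ and $\epsilon_{\rm pre}=1/4$, such that every label-free algorithm has expected error at least $1/4$ on one of them, at every sample size.*

So the condition $\epsilon_{\rm pre}<1/2$ in [4] relies on the shape of the classes. The theorem also shows that collaboration changes what is learnable. A client that faces (b) alone reaches error zero once it has a single peer with the same $\mu$ and a smaller zero-shot error. Part (a) even covers a client whose zero-shot classifier always predicts one class.

**Theorem 4.2 (Prototype error).** *Suppose $\epsilon_{\rm pre}\le(1-\gamma)/4$, and let $r^2=\|\hat\mu-\mu\|_*^2+(p/a-1)^2$. Then*
$$\mathbb E\min\{1,r^2\}\le\frac{d+2\beta}{(1-\tau)^2\gamma^2M}+\frac{C\kappa^2}{\tau^4\gamma^4}\Big(\frac{\log m}{m}+\beta^2\Big).$$

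The samples of all clients count toward $M$, whatever their nuisance distributions. The cost of calibration has no dimension factor.

**Theorem 4.3 (Value of an unlabeled sample).** *Let $\mathcal R$ be the minimax value of $\mathbb E\min\{1,\|\hat\mu-\mu\|_*^2\}$ from $N$ unlabeled samples, over exact single-client models with $\epsilon_{\rm pre}\le(1-\gamma)/4$ and $\kappa\le2$. For $2\le d\le N$,*
$$\mathcal R\ge\frac{d-1}{N\big(\gamma^2+C/d+C\sqrt{d/N}\big)}.$$
*If $\gamma$ is fixed, $d/\log N\to\infty$ and $d/N\to0$, then*
$$\mathcal R=(1+o(1))\frac d{\gamma^2N},$$
*and Zebra attains this. With labeled samples, the minimax value is $(1+o(1))\,d/N$.*

Next we bound the classification error. The sensitivity of $\mathcal H$ to translations is
$$\omega_i(r)=\sup\big\{\mathbb E_i|h(z+x)-h(z+x')|:\ h\in\mathcal H,\ \|x-x'\|_*\le r\big\}.$$

**Theorem 4.4 (Multiple clients generalization).** *Let $\mathcal H$ have pseudo-dimension at most $V\ge1$, with the usual measurability conditions. Condition on the first two steps, and suppose $r\le1/2$. For every client $i$ and integer $K\ge1$,*
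$$\mathbb E\,\epsilon_i(\hat h)-\inf_{h\in\mathcal H}\epsilon_i(h)\le C\Big[\kappa_i\Big(\sqrt{\tfrac VN}+r+\beta\Big)+K\omega_i(r)+\mathbb E_i\Big(\tfrac{|e|}a-K\Big)_+\Big].$$

For example, take halfspaces in the exact model. Suppose that on each client $\mathbb E_i\exp(|e|/(La))\le2$, and that $v^\top z$ has density at most $U$ whenever $v^\top Sv=1$. Then $\omega_i(r)\le2Ur$. With $m=M=nN$, $\tau=1/2$ and $K=\lceil L\log N\rceil$, Theorems 4.2 and 4.4 bound the expected excess error by
$$O_{L,U}\Bigg(\sqrt{\frac dN}+\frac{\log N}{\gamma}\sqrt{\frac{d+\gamma^{-2}\log(nN)}{nN}}\Bigg).$$
The first term is the standard rate for $N$ labeled samples. The second is the price of having no labels, and it vanishes as clients join.

Finally, the threshold is specific to two balanced classes. Bakshi and Maity [18] found a similar exception for learning with unknown label-noise rates.

**Proposition 4.5 (No threshold for other priors).** *Fix positive priors $(\pi,1-\pi)$ with $\pi\ne1/2$, or the priors $(1/3,1/3,1/3)$. For every $\epsilon>0$, there are two finitely supported models $f=\mu_y+z$ in $\mathbb R^2$, with $z$ independent of $y$, that have the same law of $f$ and a common linear classifier of error below $\epsilon$, but no common Bayes classifier.*

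## 5. Conclusion

When two balanced classes are translates of an unknown distribution, a zero-shot accuracy above 75% is exactly what is needed to guarantee Bayes-optimal adaptation without labels. The memory that achieves this reverses some of the most confident predictions, and it lets clients from different domains pool their data. The results are theoretical, and we have not tested Zebra on real embeddings. By Proposition 4.5, a multi-class version will need an assumption beyond zero-shot accuracy.

## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] A. Karmanov et al. Efficient test-time adaptation of vision-language models. CVPR, 2024.

[3] Y. Zhang et al. Dual memory networks: A versatile adaptation approach for vision-language models. CVPR, 2024.

[4] W. Bao, R. Deng, R. Qiu, T. Wei, H. Tong, J. He. Latte: Collaborative test-time adaptation of vision-language models in federated learning. ICCV, 2025.

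[5] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[6] Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS, 2020.

[7] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[8] L. Bordes, S. Mottelet, P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. Ann. Statist., 2006.

[9] D. Hunter, S. Wang, T. Hettmansperger. Inference for mixtures of symmetric distributions. Ann. Statist., 2007.

[10] É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist., 2022.

[11] A. Kalavasis, P. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

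[12] M. Cannon. Blind deconvolution of spatially invariant image blurs with phase. IEEE Trans. ASSP, 1976.

[13] B. van Es. Combining kernel estimators in the uniform deconvolution problem. Statistica Neerlandica, 2011.

[14] N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.

[15] K. Balasubramanian, P. Donmez, G. Lebanon. Unsupervised supervised learning II. JMLR, 2011.

[16] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[17] V. Castelli, T. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. IEEE Trans. Inf. Theory, 1996.

[18] S. Bakshi, S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574.

[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

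[20] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

## Appendix A. Proofs

### A.1. Preliminaries

We use two published bounds.

- **Entropy bound** [19, Theorems 2.6.7 and 2.14.1]. Suppose a class with envelope $F$ can be covered by $(C/\delta)^{CV}$ balls of radius $\delta\|F\|_{L^2(Q)}$ in $L^2(Q)$, for all $\delta\in(0,1)$ and all finitely supported probability measures $Q$. Then its expected uniform deviation on $N$ i.i.d. samples is at most $C\|F\|_{L^2}\sqrt{V/N}$. A $[-1,1]$-valued class of pseudo-dimension $V$ satisfies the hypothesis with $F=1$.
- **Van Trees inequality** [20]. For a smooth family indexed by $\nu\in[-\varrho,\varrho]^k$, with Fisher matrix $I(\nu)$, every estimator from $N$ samples satisfies
$$\sup_\nu\mathbb E\|\hat\nu-\nu\|_2^2\ge\frac{k^2}{N\sup_\nu\operatorname{tr}I(\nu)+k\pi^2/\varrho^2}.$$

Any function of $(y,z)$ can be written as $G_0(z)+yG_1(z)$, where $G_0$ is its average over the two labels. By Cauchy–Schwarz,
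$$\big|\mathbb E[G_0(z)+yG_1(z)]-\mathbb E\,G_0(z)\big|\le\beta\|G_1\|_{L^2}.\tag{6}$$
This holds on each client. By Jensen's inequality, it also holds for the pooled distribution.

**The two searches.** Assume $\eta<1$. Each value of $t\mapsto\hat{\mathbb E}\,\mathrm{sq}_p(u-t)$ is taken at some $t$ for which no $u_k-t$ is a jump point. That value persists under small changes of $p$, so $\{p:T(p)\le\eta\}$ is closed in $(0,\infty)$. Also $T(p)=1$ for $p>\max_k|u_k|$. Hence the maximum in (2) exists whenever some $p$ is feasible. On the search range, $T$ can change only at the points $|u_k-u_l|/(2j)$ with $1\le j\le m^2$, and it can be evaluated by sorting.

On $(0,p]$, the function $\hat\theta$ is continuous and piecewise affine in $1/\lambda$, with at most $m$ breakpoints. So the maximum in (3) also exists whenever some $\lambda$ is feasible, and both searches take polynomial time.

**Lemma A.1 (Uniform convergence of square waves).** *Suppose $\kappa^2\le m$. For $q\in\{0,1\}$, let*
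$$\xi_q=\sup_{p\ge a,\ t}\big|(\hat{\mathbb E}-\mathbb E)\big[\mathrm{sq}_p(u-t)\,(u/a)^q\big]\big|.$$
*Then $\mathbb E\xi_1^2\le C\kappa^2\log m/m$. For an absolute constant $C_0\ge1$, also $\Pr(\xi_0>C_0\sqrt{\log m/m})\le1/m$.*

*Proof.* The logits are independent, and the average of their laws is the pooled law. Write $g=(u/a)^q=g'+g''$, where $g''=g\,\mathbf 1\{|u|>am\}$. Since $\mathbb Eu^2\le2\kappa^2a^2$, we have $\Pr(|u|>am)\le2/m$. So $(\mathbb E|g''|)^2\le2\mathbb Eg^2/m$. The contribution of $g''$ to $\xi_q$ is at most $(\hat{\mathbb E}+\mathbb E)|g''|$, whose second moment is at most $10\,\mathbb Eg^2/m$.

For $g'$, periodicity lets us assume $0\le t<4p$. If $|u_k|\le am$, the value of $\mathrm{sq}_p(u_k-t)$ is determined by the signs of $u_k-t-2jp$ for $|j|\le m/2+2$. These define $O(m^2)$ lines in the $(t,p)$-plane, and hence $O(m^4)$ sign patterns. Symmetrization, which needs only independence, and the sub-Gaussian maximal inequality bound the second moment of this contribution by $C\,\mathbb Eg^2\log m/m$.

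Thus $\mathbb E\xi_q^2\le C\,\mathbb Eg^2\log m/m$. Changing one logit changes $\xi_0$ by at most $2/m$, so the bounded differences inequality gives the tail bound. ∎

### A.2. Non-Asymptotic Analysis of the Prototype

For $p\ge a$, put $\Delta=p-a$. Checking the two values of $y$ gives
$$\mathrm{sq}_p(u-t)=y\,\mathrm{sq}_p(e+p-t-y\Delta).\tag{7}$$
The next lemma replaces a density assumption. If a value $p>a$ passes the test, then the signal must persist under shifts much longer than the error $\Delta$.

**Lemma A.2 (Persistence of the signal).** *Suppose $\epsilon_{\rm pre}\le(1-\gamma)/4$, $p\ge a$, and $|\mathbb E\,\mathrm{sq}_p(u-t)|\le2\eta$ for all $t$. Let $\Theta(t)=\mathbb E\,\mathrm{sq}_p(e+p-t)$. For every real $K\ge1$,*
$$\Theta(t)\ge\gamma-8K\eta\qquad\text{whenever }|t|\le K\Delta.$$

*Proof.* A zero-shot mistake occurs when $y=1$ and $e\le-a$, or when $y=-1$ and $e>a$. By (6),
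$$\Pr(e\notin(-a,a])\le2\epsilon_{\rm pre}+\beta.$$
If $e\in(-a,a]$ and $|t|\le\Delta$, then $e+p-t\in(0,2p]$. Hence on $[-\Delta,\Delta]$ we have $\Theta\ge1-4\epsilon_{\rm pre}-2\beta\ge\gamma-2\eta$.

By (6) and (7), $\mathbb E\,\mathrm{sq}_p(u-t)$ is within $\beta$ of $\frac12(\Theta(t+\Delta)-\Theta(t-\Delta))$. So a step of length $2\Delta$ changes $\Theta$ by at most $4\eta+2\beta\le6\eta$. Every $t$ with $|t|\le K\Delta$ is at most $K$ steps from $[-\Delta,\Delta]$. ∎

**Proof of Theorem 4.2.** We may assume $\kappa\eta\le\tau^2\gamma^2/256$, since otherwise the bound exceeds $1$ for large enough $C$. Then $\kappa^2\le m$ and $\eta<1$. Put $\rho=16\eta/(\tau\gamma)$, so that
$$\beta\le\rho,\qquad\rho\kappa\le\tau\gamma/16\le1/32.$$
Let $\mathcal G$ be the event that $\xi_0\le\eta-\beta$, $\xi_1\le\tau\gamma/4$ and $\max_k|u_k|\le am^2$. Lemma A.1 and Markov's inequality give
$$\Pr(\mathcal G^c)\le C\kappa^2\eta^2/(\tau\gamma)^2.\tag{8}$$
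Fix calibration data in $\mathcal G$.

*The period.* By (6) and (7), $|\mathbb E\,\mathrm{sq}_a(u-t)|\le\beta$ for all $t$. So $a$ is feasible in (2), and the selected $p$ is at least $a$. Since $T(p)\le\eta$ and $\xi_0\le\eta$, Lemma A.2 applies. With $K=1/\rho$ and $\lambda_*=\Delta/\rho$, it gives
$$\Theta(t)\ge(1-\tau/2)\gamma\qquad\text{for }|t|\le\lambda_*.\tag{9}$$
But $\Theta(p)=-\Theta(-p)$, so $\lambda_*<p$. Therefore $\Delta<\rho p$, and $0\le p/a-1\le2\rho$.

*The smoothing.* Let $\lambda\in[\lambda_*,p]$. For $\lambda>0$, the function $\psi_\lambda$ is $1/\lambda$-Lipschitz. Averaging (7) over $t$ gives
$$\psi_\lambda(u)=y\,\psi_\lambda(e+p)+R,\qquad|R|\le\rho.$$
If $\lambda=0$, then $\Delta=0$ and this holds with $R=0$. Put $\theta(\lambda)=\mathbb E\,\psi_\lambda(e+p)$. Then
$$\mathbb E[\psi_\lambda(u)f]-\theta(\lambda)\mu=\mathbb E[y\,\psi_\lambda(e+p)\,z]+\mathbb E[Rf].$$
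If $v^\top Sv=1$, then $|v^\top\mu|\le1$ and $\|v^\top z\|_{L^2}\le1$. Testing against such $v$ and using (6), we get
$$\|\mathbb E[\psi_\lambda(u)f]-\theta(\lambda)\mu\|_*\le\beta+2\rho\le3\rho.\tag{10}$$
The same computation for $u=ya+e$ gives $|\mathbb E[\psi_\lambda(u)u]-\theta(\lambda)a|\le3\rho\kappa a$. Dividing by $p$, and using $a\le p$ and $\Delta<\rho p$, we obtain
$$|\hat\theta(\lambda)-\theta(\lambda)|\le\xi_1+4\rho\kappa\le\tau\gamma/2.\tag{11}$$
Now $\theta(\lambda_*)$ is the average of $\Theta$ over $[-\lambda_*,\lambda_*]$. By (9) and (11), $\lambda_*$ is feasible in (3). So the selected $\lambda$ is at least $\lambda_*$, and (10) and (11) hold for it.

*Bias and variance.* The embeddings in (4) are independent of the calibration data. By (3), (10), (11) and $\|\mu\|_*\le1$, the conditional bias of $\hat\mu$ has norm at most $2(\xi_1+7\rho\kappa)/\gamma$. Since $|\psi_\lambda|\le1$, its conditional variance in $\|\cdot\|_*$ is at most
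$$\frac{\mathbb E\|f\|_*^2}{M\hat\theta(\lambda)^2}=\frac{d+2\,\mathbb E[y\,\mu^\top S^{-1}z]}{M\hat\theta(\lambda)^2}\le\frac{d+2\beta}{(1-\tau)^2\gamma^2M}.$$
By Lemma A.1, the squared bias and $(p/a-1)^2$ contribute at most $C\kappa^2\eta^2/(\tau^2\gamma^4)$ in expectation. Adding (8) finishes the proof. ∎

### A.3. Non-Asymptotic Analysis on Multiple Clients

**Lemma A.3 (The signed memory is unbiased).** *For all $s$, $z$ and $h$,*
$$\Psi_h(s+1,z+\hat\mu)+\Psi_h(s-1,z-\hat\mu)=h(z+\hat\mu)-h(z-\hat\mu).$$

*Proof.* Collect the terms on the left by the points $z+\hat\mu-2j\hat\mu$. The $j$-th coefficient is
$$\ell_j(s+1)+\ell_{j-1}(s-1)=(-1)^j(\sigma_j-\sigma_{j-1}).$$
This equals $1$ for $j=0$, $-1$ for $j=1$, and $0$ otherwise. ∎

**Proof of Theorem 4.4.** Each $\ell_j$ is 1-Lipschitz, is bounded by $2$, and vanishes when $|s|\le2|j|-1$. For $j\ne0$, it also vanishes when $s$ and $j$ have opposite signs. Hence $F(s):=\sum_j|\ell_j(s)|\le|s|+2$.

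*Bias.* Compare the observed point $(s,f)=(u/p,\ z+y\mu)$ with the ideal point $(\tilde s,\tilde f)=(e/p+y,\ z+y\hat\mu)$. Put $G=|e|/a$. Since $r\le1/2$, we have $p\ge a/2$. So $|s-\tilde s|\le2r$, and $|s|,|\tilde s|\le2G+2$.

By Lemma A.3, the average of $\Psi_h(\tilde s,\tilde f)-yh(\tilde f)$ over the two labels is zero for every $z$. By (6), its expectation is at most $C\kappa_i\beta$ in absolute value. Also $\mathbb E_i|h(f)-h(\tilde f)|\le2\omega_i(r)$, by summing over the two labels. Finally,
$$|\Psi_h(s,f)-\Psi_h(\tilde s,\tilde f)|\le\sum_{|j|\le G+2}\Big(2r+2\big|h(f-2j\hat\mu)-h(\tilde f-2j\hat\mu)\big|\Big).$$
The terms $2r$ contribute at most $C\kappa_ir$ in expectation. Each difference with $|j|\le K+2$ has expectation at most $2\omega_i(r)$. There are at most $2(G-K)_+$ other differences, each at most $2$. So, uniformly in $h$,
$$\big|\mathbb E_i\Psi_h(s,f)-\mathbb E_i[yh(f)]\big|\le C\big[\kappa_i(r+\beta)+K\omega_i(r)+\mathbb E_i(G-K)_+\big].\tag{12}$$

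*Uniform deviation.* Let $Q$ be a finitely supported law of $(s,f)$. By Cauchy–Schwarz,
$$\mathbb E_Q(\Psi_h-\Psi_{h'})^2\le\mathbb E_Q\Big[F(s)\sum_j|\ell_j(s)|\,(h-h')^2(f-2j\hat\mu)\Big]=\mathbb E_QF^2\cdot\mathbb E_{Q'}(h-h')^2,$$
for a finitely supported probability measure $Q'$ that does not depend on $h$ or $h'$. So $\{\Psi_h\}$, with envelope $F$, inherits the covering bound of $\mathcal H$. Since $\|F\|_{L^2}\le C\kappa_i$, its expected uniform deviation is at most $C\kappa_i\sqrt{V/N}$.

Together with (12), this shows that the empirical objective uniformly approximates $1-2\epsilon_i(h)$. Comparing $\hat h$ with any $h\in\mathcal H$ proves the theorem. ∎

### A.4. Asymptotic Analysis

**Proof of Theorem 4.1(a).** Choose Lipschitz functions $h_1,h_2,\dots$ that are uniformly dense among the compactly supported continuous functions $\mathbb R^d\to[-1,1]$. By inserting copies of the zero function, we may assume that $h_k$ is $k$-Lipschitz. Take $\gamma=1/\log N$, $\tau=1/2$, $K=\lceil\log N\rceil$ and $\mathcal H=\{h_1,\dots,h_K\}$.

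For large $N$ we have $\gamma\le1-4\epsilon_{\rm pre}$. Theorem 4.2 then gives $\mathbb E\min\{1,r^2\}=O(\log^5N/N)$, so $\Pr(r>1/2)\to0$. Also $V\le K$ and $\omega_i(r)\le K\|S\|_{\rm op}^{1/2}r$. Hence every term in Theorem 4.4 tends to zero in expectation on $\{r\le1/2\}$.

Compactly supported continuous functions are dense in $L^1$ of the law of $f$. So $\min_{k\le K}\epsilon_i(h_k)$ tends to the Bayes error, and so does $\mathbb E\,\epsilon_i(\hat h)$.

Finally, let $\phi(f)=\mathbb E_i[y\mid f]$. The excess error of $h$ is $\frac12\mathbb E_i[\,|\phi|\,|h-\operatorname{sgn}\phi|\,]$. Replacing $h$ by $\operatorname{sgn}h$ at most doubles it. ∎

**Proof of Theorem 4.1(b).** Let $f$ be uniform on $[-2,2]^2$, and let $u=f_1+f_2$. In instance $k\in\{1,2\}$, let $y=\operatorname{sgn}f_k$, and let $\mu$ be the $k$-th unit vector. Then $z$ is independent of $y$ and uniform on a rectangle, and the Bayes error is zero.

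The zero-shot classifier errs when the coordinates have opposite signs and $f_k$ is the smaller in absolute value. This has probability $1/4$. The two labelings disagree with probability $1/2$, so the two errors of any classifier sum to at least $1/2$. The unlabeled data have the same law in both instances, which proves the claim. ∎

### A.5. Lower Bounds

**Proof of Theorem 4.3.** Put $k=d-1$ and $\delta=\sqrt{k/N}$. Let $\nu\in[-\varrho,\varrho]^k$, where $k\varrho^2=\delta$, so that $\|\nu\|_2^2\le\delta\le1$. Draw independently a uniform label $y$, a vector $g\sim\mathcal N(0,I_k)$, and $e\in\{0,2\}$ with $\Pr(e=2)=(1-\gamma)/2$. Set
$$\mu=(1,\nu),\qquad z=\big(e,\ (1-\gamma-e)\nu+g\big).$$
Then $f=(u,x)$, where $u=y+e$, $x=c\nu+g$ and $c=y+1-\gamma-e$. Use $u$ as the zero-shot logit. This is an exact model with $\epsilon_{\rm pre}=(1-\gamma)/4$, $\kappa^2\le3$ and $|c|\le3$.

If $u\in\{-1,3\}$, then $c=-\gamma$. If $u=1$, then $c=-\gamma\pm2$ with probabilities $(1\pm\gamma)/2$. So $\mathbb E[c\mid u]=\pm\gamma$ in all cases. For $u=1$ and $\gamma<1$, Bayes' rule gives
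$$\mathbb E[c\mid f]=-\gamma+2\tanh\big(\operatorname{artanh}\gamma+\Lambda/2\big),\qquad\Lambda=4\nu^\top x+4\gamma\|\nu\|_2^2.$$
In the other cases, $c$ is determined by $u$. Hence $|\mathbb E[c\mid f]-\mathbb E[c\mid u]|\le|\Lambda|$. By orthogonality of conditional expectations,
$$\mathbb E\big[(\mathbb E[c\mid f])^2\big]\le\gamma^2+\mathbb E\Lambda^2\le\gamma^2+C\delta.$$

The score for $\nu$ is $\mathbb E[cg\mid f]$. Its component along $\nu$ (any fixed direction if $\nu=0$) has second moment at most $9$. The orthogonal part $g_\perp$ of $g$ is observed, and is independent of $\mathbb E[c\mid f]$. The rest of the score is therefore $\mathbb E[c\mid f]\,g_\perp$, and
$$\operatorname{tr}I(\nu)\le9+k(\gamma^2+C\delta).$$
Since $k/\varrho^2=kN\delta$, the van Trees inequality gives
$$\sup_\nu\mathbb E\|\hat\nu-\nu\|_2^2\ge\frac k{N(\gamma^2+9/k+C\delta)}.$$

Given any estimator $\hat\mu$, let $\hat\nu$ be the projection of its last $k$ coordinates onto the cube. For $v=(0,v')$ we have $v^\top Sv\le(1+9\delta)\|v'\|_2^2$. Also $\|\hat\nu-\nu\|_2^2\le4\delta$. So
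$$\min\{1,\|\hat\mu-\mu\|_*^2\}\ge\|\hat\nu-\nu\|_2^2/(1+9\delta),$$
and the lower bound follows.

For the matching upper bound, apply Theorem 4.2 with $\tau=(\log N/d)^{1/6}$, $m=\lceil\tau N\rceil$ and $M=N-m$. Its second term is $O(\tau d/N)=o(d/N)$.

With labels, the sample mean of $yf$ has risk at most $d/N$. The instances above with $\gamma=1$ belong to the class and have $y=u$, so labels add no information there. They give the lower bound $(1-o(1))\,d/N$. ∎

**Proof of Proposition 4.5.** Encode finitely supported signed measures on $\mathbb Z^2$ as Laurent polynomials in $X,Y$, with the $\ell^1$ norm on coefficients. Products then correspond to convolutions. Encode the class centers and priors by
$$A=\pi+(1-\pi)X\qquad\text{or}\qquad A=(1+X+X^3)/3.$$
Let $k$ be the degree of $A$, and let $\pi_0$ be its constant term. Obtain $A'$ from $A$ by multiplying the top term by $Y$.

The polynomial $A$ has no zero on the unit circle. In the first case, this is because $\pi\ne1/2$. In the second, a zero would force both $X$ and $X^3$ to be primitive cube roots of unity. So $1/A$ has an absolutely summable Laurent series. For any $\delta>0$, some truncation $B$ of it satisfies $\|AB-1\|\le\delta$.

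Let $W=\frac1J\sum_{j=0}^{J-1}Y^j$, so that $\|(Y-1)W\|=2/J$. For large $J$,
$$\|ABW-W\|\le\delta,\qquad\|A'BW-W\|\le2\delta.$$
Let $E$ be the sum of the coefficientwise absolute values of these two differences. For a large integer $L$, put
$$Q=BW+E/\pi_0+\delta X^L.$$
Then $AQ\ge W$ and $A'Q\ge W$ coefficientwise, and both have total mass $Q(1,1)=1+O(\delta/\pi_0)$.

The first model has centers $A$ and nuisance proportional to $A'Q$. The second has centers $A'$ and nuisance proportional to $AQ$. In both, the law of $f$ is proportional to $AA'Q$. Choosing the class whose center has the nearest first coordinate is a linear classifier. It is correct whenever $z_1=0$, so its error is $O(\delta/\pi_0)$ in both models. This is below $\epsilon$ for small $\delta$.

For large $L$, the point $(L+k,0)$ has positive mass, and it arises only from $\delta X^L$ times the top term of $A$ times the constant term of $A'$. Its label is therefore the last class in the first model and the first class in the second. No classifier is Bayes-optimal for both. ∎
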